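# On the Dimension Dependence of Well-Posedness and Hausdorff Convergence in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurately a convex vector optimization problem must be solved in order to locate its weakly efficient set, when a small linear perturbation is allowed. The problems have $m$ variables, a fixed number $l\ge2$ of objectives bounded by one, and a compact feasible region in the unit ball. One explicit random perturbation, independent of the problem, brings the $\epsilon$-weakly efficient set within Hausdorff distance $\delta$ of the weakly efficient set, with probability at least $1/2$, for $\epsilon$ of order $(\delta/\sqrt m)^{l+1}$. For large $m$ and small $\delta$, this order is optimal among all small random linear perturbations that are independent of the problem. If $l\ge3$ and $\delta^{l-1}\log(m/\delta)$ is small, even a small linear perturbation chosen with full knowledge of the problem gains at most a factor of order $m\log(m/\delta)$ in the worst case.

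**Keywords** Well-posedness · Weakly efficient solution · Hausdorff distance · Linear perturbation · Random polytope

## 1 Introduction

A numerical method for vector optimization controls objective values, whereas its user needs decisions. Well-posedness connects the two. Kettner and Deng [1], improving a result of Deng [2], proved that a *convex vector optimization problem* (CVOP) in $\mathbb R^m$ is well-posed whenever all of its linear scalarizations are. They also related this property to Hausdorff convergence of the $\epsilon$-weakly efficient sets. See [3] for the scalar theory.

This paper concerns the quantitative question behind those results: how small must $\epsilon$ be for the Hausdorff distance to be at most $\delta$? No tolerance works for all problems. For $F(x)=(\epsilon x,\epsilon x)$ on $[0,1]$, every point is $\epsilon$-weakly efficient, but only $0$ is weakly efficient.

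Earlier work meets this difficulty in two ways. The first is to impose structure. Error bounds are known for linear [4], polynomial [5] and strongly convex [6] problems, with constants that depend on the data. The second is to perturb the problem. A generic linear perturbation, or *tilt*, gives well-posedness for large classes of scalar problems [7, 8]. For vector problems, there are density results for pointwise well-posedness [9]. In discrete optimization, random objectives give bounds that are polynomial in the number of variables, as in the isolation lemma [10] and in the smoothed analysis of multiobjective integer programs [11].

The closest result for general convex data comes from geometry. Ewald, Larman and Rogers [12] proved that the directions of the segments on the boundary of a convex body form a null set, and Zalgaller [13] extended this to projections of any dimension. For a linear problem on a convex body, it follows that after almost every tilt, each weakly efficient value comes from a single decision. This gives no tolerance, and says nothing about how the difficulty grows with $m$.

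We show that, for tilts independent of the problem, the best tolerance has order
$$(\delta/\sqrt m)^{l+1},$$
jointly for large $m$ and small $\delta$. Here the data are normalized, and $l$ and the (small) size of the tilt are fixed; see Theorems 3.1 and 3.2. With one objective, a well-chosen tilt removes the dimension altogether. Theorem 3.3 shows that with three or more objectives, and $\delta^{l-1}\log(m/\delta)$ small, the best tilt may still require a tolerance of order $\delta^{l+1}m^{-(l-1)/2}\log(m/\delta)$.

Lemma A.1 is the cap-covering argument of [12] with its parameters retained. To obtain the dependence on $m$, we apply it in dimension $l+1$ only, by hiding a Gaussian vector in the tilt. Our examples use the classical lifting of Voronoi diagrams to a paraboloid [14], and so involve flat sections of high-dimensional Poisson–Voronoi diagrams. Such sections are studied for other purposes in [15].

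## 2 Preliminaries

Fix $l\ge2$, and consider
$$(\mathcal P)\qquad \min F(x)\quad\text{subject to } x\in X,$$
where $F=(f_1,\dots,f_l)$. We call $(\mathcal P)$ a *normalized CVOP* if $X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^m$, and each $f_i:X\to[-1,1]$ is continuous and convex. It is *linear* if, in addition, $X$ is a polytope and $F$ is linear. A tilt is a matrix $T\in\mathbb R^{l\times m}$, and $F_T(x):=F(x)+Tx$.

Vectors carry the Euclidean norm and matrices the operator norm. Inequalities and maxima of vectors are componentwise. We write $\mathbf 1=(1,\dots,1)$, $\Lambda$ for the unit simplex of $\mathbb R^l$, and $\omega_j$ for the volume of the unit ball of $\mathbb R^j$. The letters $c$ and $C$ denote positive constants that depend only on $l$ and may change from line to line.

For $\epsilon\ge0$, let
$$\mathrm{WEff}(\epsilon,F,X):=\{\bar x\in X:\ \text{no } x\in X \text{ satisfies } F(x)<F(\bar x)-\epsilon\mathbf 1\},$$
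$$H(\epsilon,T):=\mathrm{Haus}\big(\mathrm{WEff}(0,F_T,X),\ \mathrm{WEff}(\epsilon,F_T,X)\big).$$
The function $H$ is nondecreasing in $\epsilon$. It is Borel in $T$, since both sets are compact and depend upper semicontinuously on $T$.

**Definition 2.1** Fix $m$, $\eta>0$ and $\delta>0$.

(a) $\epsilon_{\rm ind}$ is the supremum of those $\epsilon$ for which there is a random tilt $T$, with $\|T\|\le\eta$, such that every normalized CVOP in $\mathbb R^m$ satisfies $\mathbb P(H(\epsilon,T)\le\delta)\ge1/2$.

(b) $\epsilon_{\rm best}$ is the supremum of those $\epsilon$ for which every normalized CVOP in $\mathbb R^m$ has some tilt $T$ with $\|T\|\le\eta$ and $H(\epsilon,T)\le\delta$.

Clearly $\epsilon_{\rm ind}\le\epsilon_{\rm best}$. Our positive result controls a quantity larger than $H$.

**Definition 2.2** A vector $b\in\mathbb R^l$ is *$\epsilon$-tight* if no $x\in X$ satisfies $F_T(x)<b-\epsilon\mathbf 1$. We put
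$$D(\epsilon,T):=\max\big\{\|x-x'\|:\ x,x'\in X,\ \max(F_T(x),F_T(x'))\text{ is $\epsilon$-tight}\big\}.$$

Tightness is a closed condition on $(b,T)$, so the maximum is attained and is upper semicontinuous in $T$. Tightness is also preserved when $b$ decreases.

We use two known results.

**Proposition 2.1** [16] *For a CVOP, $x\in X$ belongs to $\mathrm{WEff}(\epsilon,F_T,X)$ if and only if $\gamma_T(x)\le\epsilon$, where*
$$\gamma_T(x):=\min_{\lambda\in\Lambda}\Big(\lambda^\top F_T(x)-\inf_{y\in X}\lambda^\top F_T(y)\Big).$$

**Proposition 2.2** [17, Chaps. 3 and 4] *Let $\Pi$ be a Poisson process of constant intensity $\varrho$ on a bounded Borel set $B\subset\mathbb R^n$. For bounded measurable $\varphi$,*
$$\log\mathbb E\exp\sum_{w\in\Pi}\varphi(w)=\varrho\int_B(e^{\varphi(w)}-1)\,dw.\tag{1}$$
*For a nonnegative measurable function $\psi$ of two finite sets, the Mecke formula holds:*
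$$\mathbb E\sum_{A\subset\Pi}\psi(A,\Pi\setminus A)=\sum_{j\ge0}\frac{\varrho^j}{j!}\int_{B^j}\mathbb E\,\psi(\{w_1,\dots,w_j\},\Pi)\,dw_1\cdots dw_j.\tag{2}$$

## 3 Main Results

We first record what a bound on $D$ provides. Part (b) is a quantitative form of well-posedness in the sense of [1]. Part (c) is stability under errors in the objectives, which need not be convex.

**Proposition 3.1** *Let $(\mathcal P)$ be a normalized CVOP, and write $W=\mathrm{WEff}(0,F_T,X)$.*

(a) *$H(\epsilon,T)\le D(\epsilon,T)$.*

(b) *If $x\in X$ and $\mathrm{dist}(F_T(x),F_T(W))\le\epsilon$, then $\mathrm{dist}(x,W)\le D(\epsilon,T)$.*

(c) *If $\tilde F:X\to\mathbb R^l$ is continuous and differs from $F_T$ by at most $\epsilon/2$ in each component, then $\mathrm{Haus}(W,\mathrm{WEff}(0,\tilde F,X))\le D(\epsilon,T)$.*

*Proof* For every $x\in X$ there is $\bar x\in W$ with $F_T(\bar x)\le F_T(x)$. Indeed, minimize the sum of the objectives subject to this inequality. If $x\in\mathrm{WEff}(\epsilon,F_T,X)$, then $F_T(x)$ is $\epsilon$-tight, which proves (a).

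For $\bar x\in W$, the vector $F_T(\bar x)+\epsilon\mathbf 1$ is $\epsilon$-tight. Hence
$$F_T(x)\le F_T(\bar x)+\epsilon\mathbf 1\ \Longrightarrow\ \|x-\bar x\|\le D(\epsilon,T).\tag{3}$$
Since $W$ is compact, (b) follows.

In (c), we have $\mathrm{WEff}(0,\tilde F,X)\subset\mathrm{WEff}(\epsilon,F_T,X)$, so (a) gives one half of the assertion. For the other half, given $\bar x\in W$, choose $x\in\mathrm{WEff}(0,\tilde F,X)$ with $\tilde F(x)\le\tilde F(\bar x)$, and apply (3). $\square$

We now define the random tilt. Let $G\in\mathbb R^{l\times m}$ and $g\in\mathbb R^m$ have independent standard normal entries. Let $v$ be independent of them and uniform in the unit ball of $\mathbb R^l$. For $0<\eta\le1$, put
$$T=\sigma(G+vg^\top),\qquad \sigma=\frac{\eta}{2\sqrt{(l+1)m}}.\tag{4}$$
The expected sum of squares of the entries of $T$ is at most $\eta^2/4$. Thus
$$\mathbb P(\|T\|>\eta)\le1/4.\tag{5}$$

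**Theorem 3.1** *For every normalized CVOP in $\mathbb R^m$ and all $\epsilon,\delta>0$, the tilt (4) satisfies*
$$\mathbb P\big(D(\epsilon,T)\ge\delta\big)\le C\epsilon\Big(\frac{\sqrt m}{\eta\delta}\Big)^{l+1}.$$

*Proof* We may assume $\delta\le2$ and $\epsilon\le1$, since otherwise the assertion is trivial. Let $\mathcal B$ be the event that there exist $x,x'\in X$ such that
$$b:=\max(F_T(x),F_T(x'))\ \text{is $\epsilon$-tight},\qquad |g^\top(x-x')|\ge\delta/3.\tag{6}$$
By compactness, this is a closed condition on $(G,g,v)$.

First condition on $(v,T)$. The $j$th column of $T/\sigma$ is $g_jv$ plus an independent standard normal vector. So the conditional law of $g$ is normal, with covariance $(1+\|v\|^2)^{-1}I$.

If $D(\epsilon,T)\ge\delta$, fix a pair $x,x'$ attaining $D(\epsilon,T)$. Conditionally, $g^\top(x-x')$ is normal with variance at least $\delta^2/2$. It therefore lies in $[-\delta/3,\delta/3]$ with probability at most $2/(3\sqrt\pi)<1/2$. Consequently,
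$$\mathbb P(D(\epsilon,T)\ge\delta)\le2\,\mathbb P(\mathcal B).\tag{7}$$

Now condition on $(G,g)$ instead. Put $R_0=\sigma(\|G\|+\|g\|)$, so that $\|T\|\le R_0$, and define
$$K=\big\{(y+\sigma Gx,\ \sigma g^\top x):\ x\in X,\ F(x)\le y\le(1+2R_0)\mathbf 1\big\}\subset\mathbb R^l\times\mathbb R.$$
This compact convex set does not depend on $v$. It lies in the ball of radius $R=\sqrt l\,(1+3R_0)$ about the origin.

Suppose that (6) holds. Separating the convex set $F_T(X)+\mathbb R^l_+$ from $b-\epsilon\mathbf 1-\mathrm{int}\,\mathbb R^l_+$ gives $\lambda\in\Lambda$ such that $\lambda^\top F_T\ge\lambda^\top b-\epsilon$ on $X$. Hence
$$\lambda^\top(a+tv)\ge\lambda^\top b-\epsilon\qquad\text{for all }(a,t)\in K.$$
The pairs $(x,b-Tx)$ and $(x',b-Tx')$ are admissible in the definition of $K$. They give points $(a,t),(a',t')\in K$ with
$$a+tv=a'+t'v=b,\qquad |t-t'|\ge\sigma\delta/3.$$
Since $\|(\lambda,\lambda^\top v)\|\ge1/\sqrt l$, both points lie in one cap of $K$ of width $\sqrt l\,\epsilon$, in the sense of Appendix A. Their difference is $(t-t')(-v,1)$. By convexity, the cap also contains two points with difference $(\sigma\delta/3)(-v,1)$. Lemma A.1 now yields
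$$\mathbb P(\mathcal B\mid G,g)\le C\epsilon R^l(\sigma\delta)^{-(l+1)}.$$
By Jensen's inequality, each moment of $\|g\|^2/m$ is bounded independently of $m$, and the same holds for the rows of $G$. Thus $\mathbb ER^l\le C$, and (7) completes the proof. $\square$

The same tilt works at all accuracies, at the price of a logarithm.

**Corollary 3.1** *For every normalized CVOP and $0<\alpha<1$, with probability at least $1-\alpha$ the tilt (4) satisfies*
$$H(\epsilon,T)\le D(\epsilon,T)\le C\,\frac{\sqrt m}{\eta}\Big(\frac{\epsilon\log^2(1/\epsilon)}{\alpha}\Big)^{1/(l+1)}\qquad\text{for all }0<\epsilon\le\tfrac12.$$

*Proof* For $j\ge1$, apply Theorem 3.1 with $\epsilon=2^{-j}$, choosing $\delta$ so that the bound equals $\alpha/(2j^2)$. Sum over $j$, and use the monotonicity of $D$ in $\epsilon$. $\square$

The following family of linear problems underlies both negative results.

*Example 3.1* Let $m>l$, and put $k=l-1$ and $n=m-1$. Let $B$ be the closed ball of radius $1/2$ about the origin of $\mathbb R^n$. Let $b_1,\dots,b_l\in\mathbb R^n$ be the vertices of a regular $k$-simplex centered at the origin, with $\|b_i\|=1/8$. For a nonempty finite set $\Pi\subset B$, define
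$$\hat w=(w,\tfrac12\|w\|^2),\qquad X=\mathrm{conv}\{\hat w:w\in\Pi\},\qquad f_i(w,q)=q-b_i^\top w.$$
This is a normalized linear problem.

If $\|T\|\le1/2$, the $i$th component of $F_T$ can be written as $\mu_i(q-z_i^\top w)$, with $\mu_i\in[1/2,2]$ and $\|z_i-b_i\|\le3\|T\|$. Put $\Sigma_T=\mathrm{conv}\{z_1,\dots,z_l\}$ and $\rho=1/(16l)$. The unperturbed simplex has inradius $1/(8k)$, and all these vectors span at most $2l$ dimensions. So there is $\eta_0\in\,]0,1/2]$, depending only on $l$, such that for $\|T\|\le\eta_0$:

- $\Sigma_T$ lies in the ball of radius $1/4$ about the origin;
- $\Sigma_T$ contains a $k$-dimensional disc $\Delta$ of radius $\rho$.

For $\lambda\in\Lambda$, put $\mu=\sum\lambda_i\mu_i$ and $z=\sum\lambda_i\mu_iz_i/\mu$. Then
$$\lambda^\top F_T(\hat w)=\tfrac\mu2\big(\|w-z\|^2-\|z\|^2\big),\tag{8}$$
and $z$ ranges over $\Sigma_T$ as $\lambda$ ranges over $\Lambda$. Solving a scalarized problem thus means finding the points of $\Pi$ nearest to $z$.

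Define the *depth* of $w\in\mathbb R^n$, relative to $T$, by
$$d_\Pi(w)=\min_{z\in\Sigma_T}\big(\|w-z\|^2-\mathrm{dist}(z,\Pi)^2\big).$$
By (8),
$$\tfrac14d_\Pi(w)\le\gamma_T(\hat w)\le d_\Pi(w)\qquad(w\in\Pi).\tag{9}$$
Given $r,h>0$, call $w\in\Pi$ *hidden for $T$* if $h\le d_\Pi(w)\le2h$, and $w$ is at distance at least $r/100$ from every point of $\Pi$ of depth less than $h$.

A hidden point forces a large Hausdorff distance for all nearby tilts, including those for which the weakly efficient faces are degenerate.

**Proposition 3.2** *In Example 3.1, suppose that every point of $B$ is within $20r$ of $\Pi$. Let $\|T\|,\|T'\|\le\eta_0$ and $\|T-T'\|\le h/16$. If some $w\in\Pi$ is hidden for $T$, then $H(3h,T')>10^{-6}r$.*

*Proof* On $X$ we have $|\gamma_T-\gamma_{T'}|\le2\|T-T'\|\le h/8$. By (9) and Proposition 2.1, $\hat w\in\mathrm{WEff}(3h,F_{T'},X)$.

Let $(\bar w,\bar q)\in\mathrm{WEff}(0,F_{T'},X)$. This point minimizes some $\lambda^\top F_{T'}$. By (8), it is a convex combination of points $\hat w_i$, where each $w_i\in\Pi$ is nearest to one common point $z\in\Sigma_{T'}$. Since $\gamma_{T'}(\hat w_i)=0$, the depth of $w_i$ relative to $T$ is at most $h/2$. Hence $\|w_i-w\|\ge r/100$. Also $\|w_i-z\|\le\|w-z\|$, so
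$$2(w_i-w)^\top(z-w)=\|w_i-w\|^2+\|w-z\|^2-\|w_i-z\|^2\ge10^{-4}r^2.$$
Average over $i$, and note that $\|\bar w-z\|\le20r$. This gives
$$2\|\bar w-w\|\,\big(20r+\|\bar w-w\|\big)\ge10^{-4}r^2,$$
and therefore $\|\bar w-w\|\ge10^{-4}r/42>10^{-6}r$. $\square$

Put $\nu=\min\{1,k/2\}$. Proposition B.1 supplies positive constants $m_0,r_0,c_1$, depending only on $l$, with the following property. For $m\ge m_0$ and $0<r\le r_0$, there is a random finite set $\Pi\subset B$ such that every point of $B$ is within $20r$ of $\Pi$, and
$$\mathbb P(\text{no point is hidden for }T)\le\exp\!\big(-c_1h(\sqrt m/r)^{l+1}\big)+2\exp\!\big(-c_1m^\nu r^{-k}\big)\tag{10}$$
for each fixed $T$ with $\|T\|\le\eta_0$ and each $0<h\le r^2$.

**Theorem 3.2** *There is $\delta_0>0$, depending only on $l$, with the following property. Let $m\ge m_0$ and $0<\delta\le\delta_0$, and let $T$ be any random tilt with $\|T\|\le\eta_0$. Then some normalized linear problem in $\mathbb R^m$ satisfies*
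$$\mathbb P\big(H(\epsilon,T)>\delta\big)\ge\tfrac34\qquad\text{for all }\epsilon\ge C(\delta/\sqrt m)^{l+1}.$$

*Proof* Take $r=10^6\delta$ and $h=(3/c_1)(r/\sqrt m)^{l+1}$. Choose $\delta_0$ so small that $r\le r_0$ and $r^k\le c_1/3$. Then $h\le r^2$, and the right side of (10) is at most $3e^{-3}<1/4$.

Draw $\Pi$ independently of $T$. By Fubini's theorem, some realization of $\Pi$ has a hidden point with probability at least $3/4$ over $T$. Apply Proposition 3.2 with $T'=T$. $\square$

Since the bound (10) is exponential, a single problem can defeat all small tilts at once.

**Theorem 3.3** *Let $m\ge m_0$ and $0<\delta\le1$. Suppose that*
$$\delta^{\,l-1}\log(m/\delta)\le\begin{cases}c,& l\ge3,\\ c/\sqrt m,& l=2,\end{cases}\tag{11}$$
*where $c>0$ is sufficiently small in terms of $l$. Then there is a normalized linear problem in $\mathbb R^m$ such that*
$$H(\epsilon,T)>\delta\quad\text{for every }\|T\|\le\eta_0\text{ and every }\epsilon\ge C\,\delta^{\,l+1}m^{-(l-1)/2}\log(m/\delta).$$

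*Proof* Put $L=\log(m/\delta)\ge1$, $r=10^6\delta$ and
$$h=A\,mL\,(r/\sqrt m)^{l+1},$$
where $A\ge1$ is chosen below. Then $1/h\le(m/\delta)^{l+1}$. The ball $\{\|T\|\le\eta_0\}$ therefore contains an $(h/16)$-net with at most
$$(1+32/h)^{lm}\le e^{C_2mL}$$
elements, where $C_2$ depends only on $l$. Fix $A$ so that $c_1A\ge C_2+2$.

Condition (11) says that $r^kL\le10^{6k}c\,m^{\nu-1}$. For small $c$, it follows that
$$r\le r_0,\qquad h/r^2=ALr^km^{-k/2}\le1,\qquad c_1m^\nu r^{-k}\ge(C_2+2)mL.$$
By (10), the probability that some element of the net has no hidden point is at most $3e^{-2mL}<1$. Choose a realization of $\Pi$ for which every element of the net has one. Proposition 3.2 gives $H(3h,T)>\delta$ for every $\|T\|\le\eta_0$. $\square$

The three theorems combine as follows.

**Corollary 3.2** *Let $0<\eta\le\eta_0$, $m\ge m_0$ and $0<\delta\le\delta_0$. Then*
$$c\,\eta^{l+1}\Big(\frac{\delta}{\sqrt m}\Big)^{l+1}\le\epsilon_{\rm ind}\le C\Big(\frac{\delta}{\sqrt m}\Big)^{l+1}.$$
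*If (11) also holds, then*
$$\epsilon_{\rm ind}\le\epsilon_{\rm best}\le C\,m\log(m/\delta)\Big(\frac{\delta}{\sqrt m}\Big)^{l+1}.$$

*Proof* For the first inequality, use the tilt (4), replacing it by $0$ when its norm exceeds $\eta$. Choose $\epsilon$ so that the bound in Theorem 3.1 equals $1/4$, and apply (5) and Proposition 3.1(a). The upper bounds follow from Theorems 3.2 and 3.3. $\square$

## 4 Concluding Remarks

For fixed $l$ and fixed small $\eta$, Corollary 3.2 determines the order of $\epsilon_{\rm ind}$ jointly for large $m$ and small $\delta$. The tolerance is polynomial in the dimension for all normalized convex problems, without smoothness, strict convexity or algebraic structure. Each additional objective costs a factor $\delta/\sqrt m$, and linear problems already incur the full cost.

Theorem 3.3 has no scalar counterpart in which the dimension appears. If $l=1$ and $\bar x$ minimizes $f(x)-\frac\eta2\|x\|^2$ on $X$, then $f(x)-\eta\bar x^\top x$ exceeds its value at $\bar x$ by at least $\frac\eta2\|x-\bar x\|^2$. The tolerance $\eta\delta^2/2$ therefore works in every dimension.

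We have not determined the exact order of $\epsilon_{\rm best}$: in the range (11), our bounds differ by a factor $m\log(m/\delta)$. We do not claim that the dependence on $\eta$ is optimal. The proof of Theorem 3.1 also uses the rank-one term in (4), so it does not cover a purely Gaussian tilt.

## Appendix A

A *cap of width $h$* of a compact convex set $K$ is a set $\{z\in K:e^\top z\le\min_{y\in K}e^\top y+h\}$, where $\|e\|=1$. The following lemma is proved with Macbeath regions, as in [12].

**Lemma A.1** *Let $K\subset\mathbb R^{l+1}$ be a nonempty compact convex set contained in a ball of radius $R$. Let $0<h\le R$ and $\tau>0$. Let $V$ be the set of $v\in\mathbb R^l$ such that some cap of width $h$ contains two points with difference $\tau(-v,1)$. Then $V$ has outer measure at most $ChR^l\tau^{-(l+1)}$.*

*Proof* Let $K_h$ be the closed $h$-neighborhood of $K$. For $z\in K_h$, put
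$$M(z)=(K_h-z)\cap(z-K_h).$$
This set is convex and symmetric about the origin. Convexity of $K_h$ gives
$$M(\alpha z+(1-\alpha)z')\supset\alpha M(z)\qquad(z,z'\in K_h,\ 0\le\alpha\le1).\tag{12}$$

Let $Z$ be the union of the caps of $K$ of width $h$. For $z\in Z$, the set $M(z)$ contains a ball of radius $h$. So there is a finite maximal family $z_1,\dots,z_N\in Z$ for which the sets $z_i+\frac12M(z_i)$ are pairwise disjoint.

Suppose that $z$ lies in the cap with normal $e$. Then $e^\top z$ exceeds the minimum of $e^\top$ on $K_h$ by at most $2h$. By symmetry, the excess at each point of $z+M(z)$ is at most $4h$. Thus all the disjoint sets lie in $K_h$, within $4h$ of its boundary. That layer has volume at most $4h$ times the surface area of $K_h$. Since surface area is monotone on convex bodies,
$$\sum_i\mathrm{vol}\,M(z_i)\le ChR^l.\tag{13}$$

Now let $z\in Z$. By maximality, there are $i$, $a\in M(z)$ and $a'\in M(z_i)$ with $y:=z+\frac12a=z_i+\frac12a'$. We have
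$$y=\tfrac12z+\tfrac12(z+a),\qquad z_i=\tfrac23y+\tfrac13(z_i-a').$$
Applying (12) twice gives $M(z)\subset3M(z_i)$.

For $v\in V$, take $z$ to be the midpoint of the two points in the statement. Then $\tau(-v,1)\in2M(z)\subset6M(z_i)$. Hence $V$ is covered by the sets $V_i=\{v:\tau(-v,1)\in6M(z_i)\}$. The cone with apex $0$ and base $\{\tau(-v,1):v\in V_i\}$ lies in $6M(z_i)$, so
$$\frac{\tau^{l+1}}{l+1}\,\mathrm{vol}\,V_i\le6^{l+1}\,\mathrm{vol}\,M(z_i).$$
Sum over $i$ and use (13). $\square$

## Appendix B

We use the notation of Example 3.1. Let $\Pi_0$ be a maximal subset of $B$ whose points are at mutual distance at least $20r$. Every point of $B$ is then within $20r$ of $\Pi_0$. Let $\Pi_1$ be a Poisson process on $B$ of intensity
$$\varrho=\frac{\kappa}{\omega_nr^n},$$
and put $\Pi=\Pi_0\cup\Pi_1$.

**Proposition B.1** *There are positive constants $\kappa\le1$, $m_0>l$ and $c_1$, depending only on $l$, such that (10) holds whenever $m\ge m_0$, $0<r\le r_0:=\rho/10$, $0<h\le r^2$ and $\|T\|\le\eta_0$.*

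*Proof* Fix $T$. Write each $w\in\mathbb R^n$ as $p+u$, where $p$ lies in the affine hull of $\Sigma_T$ and $u$ is orthogonal to that hull. The component $u$ has dimension $n'=m-l$. We denote $k$-dimensional volume by $|\cdot|$, and assume $m\ge2l+4$. By Stirling's formula,
$$c\,m^{k/2}\le\omega_{n'}/\omega_n\le C\,m^{k/2}.\tag{14}$$

*Step 1: Half of $\Delta$ is at distance at least $r$ from $\Pi$.* Consider the points of $\Pi_0$ within $r$ of $\Delta$. Their projections are at least $18r$ apart. The open discs of radius $9r$ about these projections are disjoint, and lie in the disc of radius $2\rho$ concentric with $\Delta$. So the part of $\Delta$ within $r$ of $\Pi_0$ has volume at most $(2/9)^k|\Delta|\le|\Delta|/4$.

Let $\varphi(w)$ be the volume of the part of $\Delta$ within $r$ of $w$, and put $S=\sum_{w\in\Pi_1}\varphi(w)$. We have $\varphi(p+u)=0$ for $\|u\|>r$. If $\|u\|^2=r^2(1-t)$ with $0\le t\le1$, then
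$$\varphi(p+u)\le\omega_kr^kt^{k/2},\qquad\int\varphi(p+u)\,dp=|\Delta|\,\omega_kr^kt^{k/2}.$$
Put $\zeta=m^\nu/(8\omega_kr^k)$. By the definition of $\nu$,
$$\zeta\varphi\le m^\nu t^{k/2}/8\le(1+mt)/8.$$
Use (1), the inequality $e^a-1\le ae^a$, and polar coordinates in $u$:
$$\log\mathbb Ee^{\zeta S}\le\zeta|\Delta|\,\kappa\,\frac{\omega_k\omega_{n'}}{\omega_n}\,\frac{n'}2\int_0^1t^{k/2}(1-t)^{n'/2-1}e^{(1+mt)/8}\,dt.$$
Since $n'/2-1\ge m/4$, the integral is at most
$$e^{1/8}\int_0^\infty t^{k/2}e^{-mt/8}\,dt=Cm^{-k/2-1}.$$
By (14), $\log\mathbb Ee^{\zeta S}\le C\kappa\zeta|\Delta|$. Fix $\kappa\le1$ so that $C\kappa\le1/8$. Markov's inequality gives $\mathbb P(S>|\Delta|/4)\le e^{-\zeta|\Delta|/8}$. Thus, except with probability $\exp(-cm^\nu r^{-k})$,
$$|\{p\in\Delta:\mathrm{dist}(p,\Pi)\ge r\}|\ge|\Delta|/2.\tag{15}$$

*Step 2: The number of points near $\Delta$.* The disc $\Delta$ has an $r$-net with at most $(3\rho/r)^k\le r^{-k}$ elements. Its $22r$-neighborhood is therefore covered by at most $r^{-k}$ balls of radius $23r$. Each such ball contains at most $(33/10)^n$ points of $\Pi_0$, and on average at most $23^n$ points of $\Pi_1$.

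Put $N=23^nr^{-k}$. A Poisson variable with mean at most $N$ exceeds $3N$ with probability at most $e^{(e-1)N-3N}\le e^{-N}$. Also $N\ge mr^{-k}$. Thus, except with probability $\exp(-mr^{-k})$,
$$\text{at most $4N$ points of $\Pi$ lie within $22r$ of $\Delta$.}\tag{16}$$

*Step 3: The region available for a hidden point.* Call a finite set $A\subset B$ *good* if (15) and (16) hold with $\Pi_0\cup A$ in place of $\Pi$. Define
$$Q(A)=\{w\in B:\ h\le d_{\Pi_0\cup A}(w)\le2h,\ \ \mathrm{dist}(w,\Pi_0\cup A)\ge r/100\}.$$
We claim that, for good $A$ and large $m$,
$$\varrho\,\mathrm{vol}\,Q(A)\ge c\,h(\sqrt m/r)^{l+1}.\tag{17}$$

By orthogonality, $d_{\Pi_0\cup A}(p+u)=\|u\|^2-\tau(p)$, where
$$\tau(p)=\max_{z\in\Sigma_T}\big(\mathrm{dist}(z,\Pi_0\cup A)^2-\|p-z\|^2\big)\le400r^2.$$
Let $U=\{p\in\Delta:\mathrm{dist}(p,\Pi_0\cup A)\ge r\}$. For $p\in U$, the choice $z=p$ shows that $\tau(p)\ge r^2$. The shell
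$$\{u:\ \tau(p)+h\le\|u\|^2\le\tau(p)+2h\}$$
therefore has radial thickness at most $h/(2r)$, and volume at least
$$V_0:=\tfrac{n'}2\,\omega_{n'}r^{n'-2}h.$$
The union of these shells over $p\in U$ has $n$-dimensional volume at least $|\Delta|V_0/2$. It lies within $21r$ of $\Delta$, and hence in $B$.

Put $\theta=1/100$, and remove from this union the balls of radius $\theta r$ about the points of $\Pi_0\cup A$. At most $4N$ of these balls meet it. Each ball projects onto a disc of volume $\omega_k(\theta r)^k$.

For fixed $p$, the part of a sphere $\{\|u\|=\text{const}\}$ inside one such ball has area at most $n'\omega_{n'}(\theta r)^{n'-1}$. This follows from monotonicity of surface area, applied to the intersection of two balls in $\mathbb R^{n'}$. So each ball removes at most $\theta^{n'-1}V_0$ from each shell. The total volume removed is at most
$$4N\,\omega_k(\theta r)^k\,\theta^{n'-1}V_0=400\,\omega_k\,(0.23)^n\,V_0.$$
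This is at most $|\Delta|V_0/4$ once $m\ge m_0$. Hence, by (14),
$$\varrho\,\mathrm{vol}\,Q(A)\ge\frac{\varrho|\Delta|V_0}{4}=\frac{\kappa|\Delta|}{8}\,n'\,\frac{\omega_{n'}}{\omega_n}\,\frac{h}{r^{k+2}}\ge c\,h\,\frac{m^{k/2+1}}{r^{k+2}},$$
which is (17).

*Step 4: This region contains a point of $\Pi_1$.* Let $A^*=\{w\in\Pi_1:d_\Pi(w)<h\}$. A point of $\Pi$ nearest to some $z\in\Sigma_T$ has depth zero. Therefore $\Pi$ and $\Pi_0\cup A^*$ have the same distance function on $\Sigma_T$, and the same depth function. In particular, $A^*$ is good when (15) and (16) hold, and every point of $\Pi_1\cap Q(A^*)$ is hidden for $T$.

For finite $A$, put $J(A)=\{w\in B:d_{\Pi_0\cup A}(w)<h\}$. This set is disjoint from $Q(A)$. Adding points of positive depth does not change the distance function on $\Sigma_T$. So, for $A\subset\Pi_1$,
$$A=A^*\iff A\subset J(A)\ \text{ and }\ (\Pi_1\setminus A)\cap J(A)=\emptyset.$$
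Writing $A=\{w_1,\dots,w_j\}$, formula (2) gives
$$\mathbb P\big(A^*\text{ good},\ \Pi_1\cap Q(A^*)=\emptyset\big)=\sum_{j\ge0}\frac{\varrho^j}{j!}\int_{\{A\text{ good},\ A\subset J(A)\}}e^{-\varrho\,\mathrm{vol}\,J(A)}\,e^{-\varrho\,\mathrm{vol}\,Q(A)}\,dw_1\cdots dw_j.$$
If we omit the last exponential and the requirement that $A$ be good, the right side equals $1$, because exactly one subset of $\Pi_1$ equals $A^*$. By (17), the probability on the left is therefore at most $\exp(-ch(\sqrt m/r)^{l+1})$. Adding the exceptional probabilities from Steps 1 and 2 proves (10). $\square$

## References

1. Kettner, L.J., Deng, S.: On well-posedness and Hausdorff convergence of solution sets of vector optimization problems. J. Optim. Theory Appl. 153, 619–632 (2012)
2. Deng, S.: Coercivity properties and well-posedness in vector optimization. RAIRO Oper. Res. 37, 195–208 (2003)
3. Dontchev, A.L., Zolezzi, T.: Well-Posed Optimization Problems. Springer, Berlin (1993)
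4. Deng, S., Yang, X.Q.: Weak sharp minima in multicriteria linear programming. SIAM J. Optim. 15, 456–460 (2004)
5. Pham, T.S., Truong, X.D.H., Yao, J.-C.: The global weak sharp minima with explicit exponents in polynomial vector optimization problems. Positivity (2017). doi:10.1007/s11117-017-0509-6
6. Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333
7. Stegall, C.: Optimization of functions on certain subsets of Banach spaces. Math. Ann. 236, 171–176 (1978)
8. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513–534 (2016)
9. Rocca, M.: Genericity of well-posed vector optimization problems. arXiv:2106.00361
10. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica 7, 105–113 (1987)
11. Röglin, H., Teng, S.-H.: Smoothed analysis of multiobjective optimization. In: Proc. 50th IEEE Symposium on Foundations of Computer Science, pp. 681–690 (2009)
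12. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17, 1–20 (1970)
13. Zalgaller, V.A.: $k$-dimensional directions singular for a convex body $F$ in $R^n$. Zap. Nauchn. Sem. LOMI 27, 67–72 (1972)
14. Edelsbrunner, H., Seidel, R.: Voronoi diagrams and arrangements. Discrete Comput. Geom. 1, 25–44 (1986)
15. Gusakova, A., Kabluchko, Z., Thäle, C.: Sectional Voronoi tessellations: characterization and high-dimensional limits. Bernoulli 30 (2024)
16. Deng, S.: On approximate solutions in convex vector optimization. SIAM J. Control Optim. 35, 2128–2136 (1997)
17. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press, Cambridge (2018)
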